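# A Direct Proof of the Dual Representation of Proper Weak-Label Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of Yoshida, Takenouchi, and Sugiyama (2021) that describes every proper weak-label loss by a convex function of the logits, a reconstruction matrix, and a term with zero expectation. Their proof starts from the Savage representation and carries it through convex duality. We instead define the convex function by one supremum and read the required conditions off that supremum. Necessity then uses no representation or duality theorem, and sufficiency uses one elementary fact about conjugates, which we also prove. The same computation covers regular losses with infinite values, for which the original statement needs an interpretation. It also yields the sufficient condition for lower-boundedness.

## 1 Introduction

Classifiers are often trained on noisy, partial, or complementary labels because exact labels are expensive. A common model for such weak labels passes the true label through a known transition matrix $T$. To estimate class probabilities in this model, one needs a loss whose expectation over weak labels is smallest at the distribution of the true label. Such a loss is called $T$-proper (Cid-Sueiro, 2012).

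Several constructions of $T$-proper losses are available. They include backward and forward correction (Patrini et al., 2017; van Rooyen & Williamson, 2018) and a family containing both (Bacaicoa-Barber & Cid-Sueiro, 2025). Yoshida et al. (2021) characterized the whole class. Their main theorem comes in a supervised form (their Theorem 5) and a weak-label form (their Theorem 7), and it leads to a condition for lower-boundedness (their Theorem 13).

**Our contributions.** We give a short, self-contained proof of both forms of this theorem (Theorems 2 and 3). As in the original, neither smoothness nor strict properness is assumed. The published formulas take only real values, so we first prove them, unchanged, for real-valued losses. We then extend the formulas to infinite values and show that the same proof covers every regular loss (Theorem 4). The lower-boundedness result follows as Corollary 7.

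## 2 Formulation

We use the setting of Yoshida et al. (2021). Section 2.1 fixes the notation, and Section 2.2 defines the losses.

### 2.1 Notations

Let $\mathcal Z$ and $\mathcal Y$ be finite sets of true and weak labels. We write $\mathcal P(\mathcal Z)$ for the probability simplex, $\boldsymbol e_z$ for its vertices, and $\boldsymbol p_0$ for the uniform distribution. The all-ones vector is $\boldsymbol 1$, and $\boldsymbol 1^\perp\subset\mathbb R^{\mathcal Z}$ consists of the vectors whose components sum to zero.

A convex function $F:\mathcal C\to\mathbb R$ on a nonempty convex set $\mathcal C\subset \boldsymbol 1^\perp$ is *closed* if its epigraph is closed in $\mathbb R^{\mathcal Z}\times\mathbb R$. Its conjugate is

$$F^*(\boldsymbol r)=\sup_{\boldsymbol u\in\mathcal C}\,[\langle \boldsymbol r,\boldsymbol u\rangle-F(\boldsymbol u)],\qquad \boldsymbol r\in\mathbb R^{\mathcal Z}.\tag{1}$$

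We write $\boldsymbol v\in\partial F^*(\boldsymbol q)$, and call $\boldsymbol v$ a subgradient, if $F^*(\boldsymbol q)$ is finite and $F^*(\boldsymbol r)\ge F^*(\boldsymbol q)+\langle \boldsymbol r-\boldsymbol q,\boldsymbol v\rangle$ for all $\boldsymbol r$.

We need one textbook fact (Rockafellar, 1970, Theorem 23.5), which the original proof also uses. Appendix A.1 proves it.

**Lemma 1.** *Let $F$ be closed and convex. Then $\boldsymbol v\in\partial F^*(\boldsymbol q)$ if and only if $\boldsymbol v\in\mathcal C$ and $\boldsymbol v$ attains the supremum defining $F^*(\boldsymbol q)$.*

### 2.2 Weak Labels and Proper Losses

We identify a loss $l(\boldsymbol q,z)$ with the vectors $\boldsymbol l(\boldsymbol q)=(l(\boldsymbol q,z))_{z\in\mathcal Z}$. The loss is *proper* if

$$\langle \boldsymbol p,\boldsymbol l(\boldsymbol q)\rangle\ \ge\ L(\boldsymbol p):=\langle \boldsymbol p,\boldsymbol l(\boldsymbol p)\rangle\qquad\text{for all }\boldsymbol p,\boldsymbol q\in\mathcal P(\mathcal Z),$$

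and $L$ is then its *Bayes risk*.

A transition matrix $T\in\mathbb R^{\mathcal Y\times\mathcal Z}$ has nonnegative entries and satisfies $T^{\mathsf T}\boldsymbol 1=\boldsymbol 1$. We assume that it has a *reconstruction matrix* $R$, meaning that $RT=I$. Its cokernel is $\operatorname{coker}T=\ker T^{\mathsf T}$. A weak-label loss $l_{\mathrm W}(\boldsymbol q,y)$ is *$T$-proper* if

$$\langle T\boldsymbol p,\boldsymbol l_{\mathrm W}(\boldsymbol q)\rangle\ \ge\ \langle T\boldsymbol p,\boldsymbol l_{\mathrm W}(\boldsymbol p)\rangle\qquad\text{for all }\boldsymbol p,\boldsymbol q\in\mathcal P(\mathcal Z).$$

## 3 Dual Representation from One Supremum

This section treats supervised losses. Put $\lambda_F(\boldsymbol v,z)=-v_z+F(\boldsymbol v)$.

**Theorem 2** (Yoshida et al., 2021, Theorem 5). *A real-valued loss $l$ is proper if and only if some closed convex $F:\mathcal C\subset\boldsymbol 1^\perp\to\mathbb R$ has the following properties:*

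1. *$F(\boldsymbol u)-\max_z u_z$ has a lower bound on $\mathcal C$.*
2. *For each $\boldsymbol q\in\mathcal P(\mathcal Z)$, there is $\boldsymbol v(\boldsymbol q)\in\partial F^*(\boldsymbol q)$ with $l(\boldsymbol q,z)=\lambda_F(\boldsymbol v(\boldsymbol q),z)$ for all $z$.*

*Every such $F$ satisfies $F^*=-L$ on $\mathcal P(\mathcal Z)$.*

The proof is in Appendix A.2. With $m(\boldsymbol q)$ the mean of the components of $\boldsymbol l(\boldsymbol q)$, it takes

$$\boldsymbol v(\boldsymbol q)=m(\boldsymbol q)\boldsymbol 1-\boldsymbol l(\boldsymbol q),\qquad F(\boldsymbol u)=\sup_{\boldsymbol p\in\mathcal P(\mathcal Z)}[\langle \boldsymbol p,\boldsymbol u\rangle+L(\boldsymbol p)].\tag{2}$$

Properness says exactly that $F(\boldsymbol v(\boldsymbol q))=m(\boldsymbol q)$, which is the formula in Condition 2. The term $\boldsymbol p=\boldsymbol q$ of the supremum shows that $\boldsymbol v(\boldsymbol q)$ is a subgradient. The terms $\boldsymbol p=\boldsymbol e_z$ give Condition 1.

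We now compare this argument with earlier work. The only previous proof of the full equivalence that we know is the original one, which has five steps:

- Apply the Savage representation (Savage, 1971; Gneiting & Raftery, 2007) to obtain a closed convex $S$ and a selection of its subgradients.
- Rewrite the loss in terms of $S^*$, and restrict $S^*$ to $\boldsymbol 1^\perp$ to obtain $F$.
- Recover $F^*=S$ by biconjugation.
- Deduce Condition 1 from a separate lemma on the finiteness of conjugates.
- Match the subgradients of $S$ with those of $F^*$ modulo $\boldsymbol 1$.

Its converse direction invokes the Savage representation again. Our proof uses neither that representation, nor biconjugation of $S$, nor the finiteness lemma, nor the matching of subgradients. It never needs to know that the Bayes risk is concave or semicontinuous.

The objects in Eq. (2) are known, and our contribution is the direct verification. The function $F$ is the one used by Yoshida et al. (2021), and the conjugate of the negative Bayes risk also appears in Reid et al. (2015). It is the cost function that Chen and Vaughan (2010) attach to a differentiable, strictly proper scoring rule. In their setting, Condition 1 says that the market maker's loss is bounded. Splitting loss vectors along $\boldsymbol 1$ and $\boldsymbol 1^\perp$ underlies the canonical form of van Rooyen and Williamson (2018). Using the negative loss vector as a subgradient is the usual idea behind the Savage representation (see Bao & Takatsu, 2025), and it has a counterpart in prediction markets (Bhaskara et al., 2023).

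## 4 Characterization of $T$-Proper Losses

We pass to weak labels in Section 4.1 and admit infinite values in Section 4.2.

### 4.1 Real-Valued Losses

Put $\lambda_{F,R}(\boldsymbol v,y)=-(R^{\mathsf T}\boldsymbol v)_y+F(\boldsymbol v)$.

**Theorem 3** (Yoshida et al., 2021, Theorem 7). *Fix any reconstruction matrix $R$ of $T$. A real-valued weak-label loss $l_{\mathrm W}$ is $T$-proper if and only if some closed convex $F:\mathcal C\subset\boldsymbol 1^\perp\to\mathbb R$ has the following properties:*

1. *$F(\boldsymbol u)-\max_z u_z$ has a lower bound on $\mathcal C$.*
2. *For each $\boldsymbol q\in\mathcal P(\mathcal Z)$, there are $\boldsymbol v(\boldsymbol q)\in\partial F^*(\boldsymbol q)$ and $\boldsymbol\Delta(\boldsymbol q)\in\operatorname{coker}T$ with*

$$l_{\mathrm W}(\boldsymbol q,y)=\lambda_{F,R}(\boldsymbol v(\boldsymbol q),y)+\Delta_y(\boldsymbol q)\qquad\text{for all }y.\tag{3}$$

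Appendix A.3 derives this from Theorem 2 by multiplying by $T^{\mathsf T}$. This reduction is due to Cid-Sueiro (2012) and is also used in the original proof.

### 4.2 Losses with Infinite Values

We adopt the convention $0\cdot(\pm\infty)=0$. A loss $l$ is *regular* if its values are real, except that $l(\boldsymbol q,z)=+\infty$ is allowed when $q_z=0$. We call $l_{\mathrm W}$ regular if $\boldsymbol l=T^{\mathsf T}\boldsymbol l_{\mathrm W}$ is well defined and regular. Yoshida et al. assume regularity in their Theorem 5, and their proof of Theorem 7 relies on it by applying Theorem 5 to this $\boldsymbol l$. Some such assumption is needed, since the constant loss $+\infty$ is $T$-proper.

Regular losses can be infinite, whereas $\lambda_F$ and $\lambda_{F,R}$ are finite on $\mathcal C\subset\boldsymbol 1^\perp$. Read literally, the published formula therefore fails for the logarithmic loss on the boundary of the simplex. To include these points, we allow logits to equal $-\infty$. Related extensions of subgradients appear in Waggoner (2021) and Bao and Takatsu (2025).

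Let $\mathcal V$ be the set of vectors in $[-\infty,\infty)^{\mathcal Z}$ that have at least one finite component and whose finite components sum to zero. The finite vectors in $\mathcal V$ form $\boldsymbol 1^\perp$. For $\bar F:\mathcal C\subset\mathcal V\to\mathbb R$, define $\bar F^*$ on $\mathcal P(\mathcal Z)$ as in Eq. (1). In accordance with Lemma 1, the vectors attaining this supremum take the place of subgradients.

**Theorem 4.** *A regular weak-label loss $l_{\mathrm W}$, with $\boldsymbol l=T^{\mathsf T}\boldsymbol l_{\mathrm W}$, is $T$-proper if and only if there is $\bar F:\mathcal C\subset\mathcal V\to\mathbb R$ whose restriction $F$ to $\mathcal C\cap\boldsymbol 1^\perp$ is closed and convex, and which has the following properties:*

1. *$\bar F(\boldsymbol u)-\max_z u_z$ has a lower bound on $\mathcal C$.*
2. *For each $\boldsymbol q\in\mathcal P(\mathcal Z)$, some $\boldsymbol v(\boldsymbol q)\in\mathcal C$ attains the supremum defining $\bar F^*(\boldsymbol q)$ and satisfies $l(\boldsymbol q,z)=\lambda_{\bar F}(\boldsymbol v(\boldsymbol q),z)$ for all $z$.*

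*In that case, $\bar F^*=-L$ on $\mathcal P(\mathcal Z)$. Wherever $\boldsymbol l_{\mathrm W}(\boldsymbol q)$ is finite, $\boldsymbol v(\boldsymbol q)\in\partial F^*(\boldsymbol q)$, and for every $R$, Eq. (3) holds with some $\boldsymbol\Delta(\boldsymbol q)\in\operatorname{coker}T$. The ordinary conjugate $F^*$ equals $-L$ on all of $\mathcal P(\mathcal Z)$ if and only if $-L$ is lower semicontinuous.*

The proof is in Appendix A.4. The supervised case is $T=I$. Condition 2 is Eq. (3) multiplied by $T^{\mathsf T}$. The two forms are equivalent for finite vectors, and the multiplied form avoids the undefined sums that $R^{\mathsf T}\boldsymbol v$ could otherwise contain.

**Example 5** (Logarithmic loss). For $l(\boldsymbol q,z)=-\log q_z$, the construction gives $\bar F(\boldsymbol u)=\log\sum_z e^{u_z}$, with $e^{-\infty}=0$. The vector $\boldsymbol v(\boldsymbol q)$ is $(\log q_z)_z$, shifted so that it lies in $\mathcal V$. Since $L$ is continuous, $F^*=-L$ on the whole simplex.

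**Example 6** (Discontinuous Bayes risk). Let $l(\boldsymbol q,z)=|\operatorname{supp}\boldsymbol q|$ if $q_z>0$, and $+\infty$ otherwise. The expected loss under $\boldsymbol p$ is $|\operatorname{supp}\boldsymbol q|$ if $\operatorname{supp}\boldsymbol p\subset\operatorname{supp}\boldsymbol q$, and $+\infty$ otherwise. Thus $l$ is regular and proper, with $L(\boldsymbol p)=|\operatorname{supp}\boldsymbol p|$. For $|\mathcal Z|\ge2$, the function $-L$ is not lower semicontinuous, so no ordinary conjugate equals it. Hence the conjugate, too, must be extended if all regular losses are to be covered.

## 5 Lower-Boundedness of $T$-Proper Losses

Our proof of sufficiency does not use Condition 1. The following result therefore needs no comparison between $\max_y(R^{\mathsf T}\boldsymbol u)_y$ and $\max_z u_z$, which is a separate lemma in the original.

**Corollary 7** (Yoshida et al., 2021, Theorem 13). *Let $F:\mathcal C\subset\boldsymbol 1^\perp\to\mathbb R$ be closed and convex, and suppose that $F(\boldsymbol u)-\max_y(R^{\mathsf T}\boldsymbol u)_y\ge b$ on $\mathcal C$ for some $b\in\mathbb R$. For any selection $\boldsymbol v(\boldsymbol q)\in\partial F^*(\boldsymbol q)$, the loss $l_{\mathrm W}(\boldsymbol q,y)=\lambda_{F,R}(\boldsymbol v(\boldsymbol q),y)$ is $T$-proper and is at least $b$.*

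Appendix A.5 proves this and shows how to define the loss at points where $F^*$ has no subgradient.

## 6 Conclusion

We have obtained the dual representation of proper losses by centering the loss vector and evaluating one supremum. The characterization of $T$-proper losses and the condition for lower-boundedness follow by linear algebra. Because the construction does not depend on biconjugation, it also applies to regular losses with infinite values, including those whose Bayes risk is discontinuous.

## Appendix A: Proofs

### A.1 Lemma 1

If $\boldsymbol v$ attains the supremum, then for every $\boldsymbol r$,

$$F^*(\boldsymbol r)\ge\langle \boldsymbol r,\boldsymbol v\rangle-F(\boldsymbol v)=F^*(\boldsymbol q)+\langle \boldsymbol r-\boldsymbol q,\boldsymbol v\rangle .$$

For the converse, we use the proximal point of Moreau (1965). Let $\boldsymbol v\in\partial F^*(\boldsymbol q)$. The function $G=F-\langle \boldsymbol q,\cdot\rangle$ is closed, convex, and at least $-F^*(\boldsymbol q)$. Hence $G+\frac12\|\cdot-\boldsymbol v\|^2$ has compact sublevel sets and a minimizer $\boldsymbol w\in\mathcal C$. Put $\boldsymbol d=\boldsymbol v-\boldsymbol w$. For $\boldsymbol u\in\mathcal C$ and $0<t<1$, comparing $\boldsymbol w$ with $\boldsymbol w+t(\boldsymbol u-\boldsymbol w)$ and using convexity gives

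$$G(\boldsymbol u)-G(\boldsymbol w)\ge\langle \boldsymbol d,\boldsymbol u-\boldsymbol w\rangle-\tfrac t2\|\boldsymbol u-\boldsymbol w\|^2 .$$

Letting $t\to0$ shows that $\boldsymbol w$ attains the supremum defining $F^*(\boldsymbol q+\boldsymbol d)$. Therefore

$$\langle \boldsymbol d,\boldsymbol w\rangle-G(\boldsymbol w)=F^*(\boldsymbol q+\boldsymbol d)\ge F^*(\boldsymbol q)+\langle \boldsymbol d,\boldsymbol v\rangle\ge\langle \boldsymbol d,\boldsymbol v\rangle-G(\boldsymbol w).$$

This says that $\|\boldsymbol d\|^2\le0$. Thus $\boldsymbol v=\boldsymbol w$, and $\boldsymbol v$ attains the supremum defining $F^*(\boldsymbol q)$. ∎

### A.2 Theorem 2

Let $l$ be proper, and define $\boldsymbol v(\boldsymbol q)\in\boldsymbol 1^\perp$ and $F$ on $\mathcal C=\boldsymbol 1^\perp$ by Eq. (2). The function $F$ is finite because $L(\boldsymbol p)\le\langle \boldsymbol p,\boldsymbol l(\boldsymbol p_0)\rangle\le\max_z l(\boldsymbol p_0,z)$. As a supremum of affine functions, it is closed and convex.

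(a) The term $\boldsymbol p=\boldsymbol e_z$ gives $F(\boldsymbol u)\ge u_z+L(\boldsymbol e_z)$. Hence $F(\boldsymbol u)-\max_z u_z\ge\min_z L(\boldsymbol e_z)$, which is Condition 1.

(b) At $\boldsymbol u=\boldsymbol v(\boldsymbol q)$, the term indexed by $\boldsymbol p$ is

$$m(\boldsymbol q)-[\langle \boldsymbol p,\boldsymbol l(\boldsymbol q)\rangle-L(\boldsymbol p)].$$

The bracket is nonnegative by properness and vanishes at $\boldsymbol p=\boldsymbol q$. Hence $F(\boldsymbol v(\boldsymbol q))=m(\boldsymbol q)$, that is, $l(\boldsymbol q,z)=\lambda_F(\boldsymbol v(\boldsymbol q),z)$.

(c) The term $\boldsymbol p=\boldsymbol q$ gives $\langle \boldsymbol q,\boldsymbol u\rangle-F(\boldsymbol u)\le-L(\boldsymbol q)$ for all $\boldsymbol u$. By (b), equality holds at $\boldsymbol u=\boldsymbol v(\boldsymbol q)$. Hence $\boldsymbol v(\boldsymbol q)$ attains the supremum defining $F^*(\boldsymbol q)$.

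By the one-line direction of Lemma 1, $\boldsymbol v(\boldsymbol q)\in\partial F^*(\boldsymbol q)$, which completes Condition 2.

Conversely, let a closed convex $F$ satisfy Condition 2. By Eq. (1) and Lemma 1,

$$\langle \boldsymbol p,\boldsymbol l(\boldsymbol q)\rangle=F(\boldsymbol v(\boldsymbol q))-\langle \boldsymbol p,\boldsymbol v(\boldsymbol q)\rangle\ \ge\ -F^*(\boldsymbol p),\quad\text{with equality if }\boldsymbol q=\boldsymbol p.\tag{4}$$

Thus $l$ is proper and $L=-F^*$ on $\mathcal P(\mathcal Z)$. ∎

### A.3 Theorem 3

Put $\boldsymbol l=T^{\mathsf T}\boldsymbol l_{\mathrm W}$. Since $\langle T\boldsymbol p,\boldsymbol l_{\mathrm W}(\boldsymbol q)\rangle=\langle \boldsymbol p,\boldsymbol l(\boldsymbol q)\rangle$, the loss $l_{\mathrm W}$ is $T$-proper exactly when $l$ is proper. From $T^{\mathsf T}R^{\mathsf T}=I$ and $T^{\mathsf T}\boldsymbol 1=\boldsymbol 1$, we get

$$T^{\mathsf T}\big[\boldsymbol l_{\mathrm W}(\boldsymbol q)-\lambda_{F,R}(\boldsymbol v,\cdot)\big]=\boldsymbol l(\boldsymbol q)-\lambda_F(\boldsymbol v,\cdot).\tag{5}$$

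The bracket lies in $\operatorname{coker}T$ exactly when the right-hand side vanishes. So Condition 2 of Theorem 3 for $l_{\mathrm W}$ is equivalent to Condition 2 of Theorem 2 for $l$, and Theorem 2 gives the result. ∎

### A.4 Theorem 4

By regularity, $l_{\mathrm W}(\boldsymbol q,y)>-\infty$ whenever row $y$ of $T$ is nonzero. The identity $\langle T\boldsymbol p,\boldsymbol l_{\mathrm W}(\boldsymbol q)\rangle=\langle \boldsymbol p,\boldsymbol l(\boldsymbol q)\rangle$ therefore remains valid, and $l_{\mathrm W}$ is $T$-proper exactly when $l$ is proper. Regularity also makes $L$ and $\boldsymbol l(\boldsymbol p_0)$ finite.

Suppose that $l$ is proper. Let $m(\boldsymbol q)$ be the mean of the *finite* components of $\boldsymbol l(\boldsymbol q)$, and use Eq. (2) to define $\boldsymbol v(\boldsymbol q)\in\mathcal V$ and $\bar F$ on $\mathcal C=\mathcal V$. As in Appendix A.2,

$$\min_z L(\boldsymbol e_z)\ \le\ \bar F(\boldsymbol u)-\max_z u_z\ \le\ \max_z l(\boldsymbol p_0,z).$$

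Thus $\bar F$ is real-valued and satisfies Condition 1. Its restriction to $\boldsymbol 1^\perp$ is a supremum of affine functions, so it is closed and convex. Steps (b) and (c) hold as written, with the bracket in (b) now in $[0,\infty]$, and they give Condition 2. Conversely, Condition 2 gives Eq. (4) for $\bar F$, so $l$ is proper and $\bar F^*=-L$.

We turn to the remaining assertions. If $\boldsymbol l(\boldsymbol q)$ is finite, then $\boldsymbol v(\boldsymbol q)\in\boldsymbol 1^\perp$, so it also attains the supremum over the smaller set $\mathcal C\cap\boldsymbol 1^\perp$. Hence $F^*(\boldsymbol q)=-L(\boldsymbol q)$ and $\boldsymbol v(\boldsymbol q)\in\partial F^*(\boldsymbol q)$. If $\boldsymbol l_{\mathrm W}(\boldsymbol q)$ is finite, then so is $\boldsymbol l(\boldsymbol q)$, and Eq. (5) gives Eq. (3).

For arbitrary $\boldsymbol q$, we have $F^*(\boldsymbol q)\le\bar F^*(\boldsymbol q)=-L(\boldsymbol q)$. For $0<t<1$, the loss $l$ is finite at $\boldsymbol q_t=(1-t)\boldsymbol q+t\boldsymbol p_0$, so

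$$-L(\boldsymbol q_t)=F^*(\boldsymbol q_t)\le(1-t)F^*(\boldsymbol q)+tF^*(\boldsymbol p_0).$$

If $-L$ is lower semicontinuous, letting $t\to0$ gives $-L(\boldsymbol q)\le F^*(\boldsymbol q)$, and hence equality. The converse holds because $F^*$, as a supremum of affine functions, is lower semicontinuous. ∎

### A.5 Corollary 7

The hypothesis says that $\lambda_{F,R}\ge b$. For $\boldsymbol u\in\mathcal C$ and $\boldsymbol p\in\mathcal P(\mathcal Z)$,

$$\langle T\boldsymbol p,\lambda_{F,R}(\boldsymbol u,\cdot)\rangle=F(\boldsymbol u)-\langle \boldsymbol p,\boldsymbol u\rangle\ge-F^*(\boldsymbol p).\tag{6}$$

By Lemma 1, equality holds at $\boldsymbol u=\boldsymbol v(\boldsymbol p)$. This proves $T$-properness. ∎

If $\partial F^*(\boldsymbol q)$ is empty, take $\boldsymbol u_n\in\mathcal C$ with $\langle \boldsymbol q,\boldsymbol u_n\rangle-F(\boldsymbol u_n)\to F^*(\boldsymbol q)$. Define $\boldsymbol l_{\mathrm W}(\boldsymbol q)$ as any limit point of $\lambda_{F,R}(\boldsymbol u_n,\cdot)$ in the compact space $[b,\infty]^{\mathcal Y}$. The map $\langle T\boldsymbol p,\cdot\rangle$ is continuous on this space, so the bound in Eq. (6) passes to the limit, with equality when $\boldsymbol p=\boldsymbol q$. The completed loss is again $T$-proper and at least $b$.
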